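# Conditional Polynomial Hardness of the Partitioned Dense k-Subgraph Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers the partitioned dense $k$-subgraph problem, also known as Max 2-CSP: choose one vertex from each of $k$ classes of an $n$-vertex graph so as to induce the most edges. We prove that for some $\epsilon>0$ it has no polynomial time $n^{\epsilon}$-approximation, under a worst-case hypothesis. The hypothesis is that a constant-gap constraint satisfaction problem of bounded degree with $m$ constraints, for which exhaustive search takes time $m^{O(m)}$, cannot be solved in time $(\log m)^{O(m)}$. This is not one of the standard assumptions, and the result does not cover the problem without classes.

## 1 Introduction

Feige, Kortsarz and Peleg [FKP01] approximated the dense $k$-subgraph (DkS) problem within $n^{\delta}$ for some $\delta<1/3$. They left open whether there is a complementary hardness result with ratio $n^\epsilon$. The algorithm has since been improved to $n^{1/4+\epsilon}$ [BCC+10], but the evidence for polynomial hardness comes from conjectures about random instances and from integrality gaps.

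We study the *partitioned* version (PDkS), in which the vertices are divided into $k$ classes and one vertex is chosen from each. DkS reduces to it by a random partition, with a constant loss in the ratio (cf. [CHK11]). Polynomial hardness of PDkS is therefore a necessary step towards polynomial hardness of DkS.

We give a deterministic reduction from sparse constraint satisfaction with a *constant* gap to PDkS with gap $n^\epsilon$. An instance with $m$ constraints, whose relations contain $w\le\sqrt m$ tuples in all, becomes a graph on $(\log w)^{O(m)}$ vertices. Neither $\epsilon$ nor the constant in the exponent depends on $w$. A polynomial time $n^{\epsilon}$-approximation would thus replace the $w^m$ steps of exhaustive search by $(\log w)^{O(m)}$. Assuming that this is impossible (Hypothesis 2.3), PDkS is hard to approximate within $n^\epsilon$. To our knowledge this is the first derivation of a polynomial ratio for this problem from a worst-case problem with a constant gap.

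Our problem is related to two lines of work.

- *Hardness of DkS.* Khot [Kho06] excluded an approximation scheme unless NP has randomized subexponential algorithms. Manurangsi [Man17] obtained the ratio $n^{1/(\log\log n)^c}$ from the Exponential Time Hypothesis (ETH). Recent work replaces ETH by the weaker assumption SH, that 3SAT has no $2^{n^{1-c}}$ time algorithm for any $c>0$. Under SH the ratio is $2^{(\log n)^{1-c}}$ (see [MIT26]).

- *The sliding scale conjecture* [BGLR93] predicts polynomial hardness for constraints of constant arity. NP-hardness with a polynomial gap is known for arity $(\log\log n)^{O(1)}$ [DHK15]. For arity two, Dinur and Manurangsi [DM18] obtain a ratio polynomial in $k$, with classes of superpolynomial size. The closest result to ours is that of Dinur [Din16]: under Gap-ETH, ratio $n^\epsilon$ requires time $n^{\exp(\Omega(1/\epsilon))}$. For each fixed $\epsilon$ that bound is a polynomial.

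The result falls short of the question of [FKP01] in two ways. The proof uses the classes in an essential way, so it does not apply to DkS itself. Also, we cannot derive Hypothesis 2.3 from P $\ne$ NP or from SH. The reduction itself is unconditional. Its graphs do not have perfect completeness.

The main tool is a graph on $2^{O(N)}$ vertices whose dense choices encode a permutation of $N$ items (Section 3). A permutation holds about $N\log N$ bits, far more than any one vertex. Section 4 uses it to match constraints to a sorted list of their satisfying tuples.

Several ideas are borrowed. Guessing a multiset and leaving the rest to a bijection appears in the lower bounds for subgraph isomorphism of [CFG+17]. Lemma 3.5 is a variant of the density restoring partitions of [GPW17]. The argument with three disjoint sets in Section 3.4 follows Kalai's proof of Arrow's theorem [Kal02]. Our random curves are samplers in the sense of [Zuc97], and the blocks of Section 4 are robustly self-ordered in the sense of [GW21].

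## 2 Definitions

**Definition 2.1** *The input to* PDkS *is a graph on $n$ vertices and a partition of its vertices into $k$ classes. A* transversal *contains one vertex of each class.* OPT *is the largest number of edges induced by a transversal.*

**Definition 2.2** *An $r$-*sparse CSP *has $m$ constraints. Each consists of an $r$-tuple of variables and the name of a relation from a given list of nonempty relations. Every variable fills at most $r$ positions in all. The* table size *$w$ is the total number of tuples in the listed relations, and we require $4\le w\le\sqrt m$. The* value *is the largest fraction of constraints satisfied by one assignment.*

An example is the problem of finding a homomorphism from a graph of bounded degree to a given smaller graph.

**Hypothesis 2.3** *There are $r\geq 2$ and $\gamma>0$ such that no algorithm running in time $(\log m)^{O(m)}$ distinguishes $r$-sparse CSPs of value $1$ from those of value at most $1-\gamma$.*

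The hypothesis is stronger than SH. An assignment can be verified in quasilinear time, so the hypothesis would fail if 3SAT could be solved in time $2^{n/\log^c n}$ for every $c$. Restricted to bounded $w$ it would imply ETH. We know no such implication when $w$ grows with $m$, as Definition 2.2 allows.

**Notation.** Logarithms are to base 2. $H$ and $I$ denote entropy and mutual information. For a string $a$ and a set $Z$ of coordinates, $a_Z$ is the restriction of $a$ to $Z$. We use Fano's inequality in the following form. Suppose that, given $Y$, the variable $X$ takes at most $2^t$ values, and $B$ is a set of at most $2^{t'}$ values determined by $Y$. Then

$$\Pr[X\in B]\le \frac{t-H(X\mid Y)+1}{t-t'} . \tag{F}$$

## 3 Hiding a permutation in a graph

Let $\ell$ be a large integer, and put $q=2^\ell$, $g=\ell^6+\ell^5$ and $\eta=(\log\ell)/\ell$. In this section the constants in $O(\cdot)$ are absolute. In particular they do not depend on $\ell$.

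A *symbol* is a string of $g$ bits. Its first $\ell^6$ bits are its *long field*, and the next $\ell^4$ bits are its *short field*. A *point* is an element $\alpha=(x(\alpha),y(\alpha))$ of $[q]^2$. A *curve* is a set of points with exactly one point for each value of $x$.

**Lemma 3.1** *For large $\ell$ one can assign a curve $C(a)$ to every symbol $a$ so that the following hold.*

1. *Let $Q$ be a measure of total mass at most $1$ on the points. Apart from at most $q^5$* exceptional *symbols, every symbol $a$ has a set of at most $\ell^8$* bad *points such that the rest of $C(a)$ has measure at most $16/q$.*
2. *Let $R$ be a set of at most $q^{2.1}$ pairs of points $(\alpha,\beta)$, in which each $\alpha$ has at most $q^{1.2}$ partners $\beta$. Apart from at most $q^5$* exceptional *symbols, the following holds for all $a\neq b$: at most $q^{1/2}$ points $\beta\in C(b)$ have a partner $\alpha\in C(a)$.*

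A proof of Lemma 3.1 appears in the appendix.

**Definition 3.2** *A* test graph *of length $N$ is a bipartite graph of the following form.*

- *The left classes are indexed by a set $\mathcal Q$ of* questions*. A question prescribes the long fields of a string $a$ of $N$ symbols, and the short fields of a string $b$ of $N$ symbols. For a uniformly random question, each of these two prescriptions is uniformly distributed. The class of a question is any nonempty set of pairs $(a,b)$ that obey it.*
- *The right vertices are all pairs $(\alpha,\beta)$ of strings of $N$ points. Their classes are indexed by the pair of strings $(y(\alpha),x(\beta))$.*
- *A left vertex $(a,b)$ is adjacent to $(\alpha,\beta)$ if $\alpha_i\in C(a_i)$ and $\beta_i\in C(b_i)$ for all $i$.*

For a permutation $\pi$ of $[N]$, a *mismatch* of $(a,b)$ is a coordinate $i$ with $a_i\ne b_{\pi(i)}$.

**Theorem 3.3** *Let $\ell$ be large. The following hold for every test graph.*

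1. *If for some $\pi$ every left class has a vertex with no mismatch, then* OPT $\ge q^N|\mathcal Q|$.
2. *If a transversal induces at least $2^{-N}q^N|\mathcal Q|$ edges, then for some $\pi$, at least a $q^{-4N}$ fraction of its left vertices have $O(\eta N)$ mismatches.*

For part 1, choose those left vertices. Every right class contains exactly one vertex with $\alpha_i=\beta_{\pi(i)}$ for all $i$, and we choose it. Each chosen left vertex then has $q^N$ chosen neighbors. The rest of this section proves part 2.

### 3.1 A random edge

Let $(u,v)$ be a uniformly random edge induced by the transversal, with $u=(a,b)$ and $v=(\alpha,\beta)$. We regard the question as part of $u$. Put $\lambda=N\log\ell=\eta\ell N$.

A chosen vertex is determined by its class. Hence $H(u)\le\log|\mathcal Q|$. Also $v$ is determined by $(y(\alpha),x(\beta))$, so $H(v)\le2\ell N$. By assumption,

$$H(u,v)\ge\log|\mathcal Q|+\ell N-N .$$

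It follows that $H(u)\ge\log|\mathcal Q|-2\ell N$.

Call a random variable $W$ *light* if $H(W)=O(\ell N)$. Given a light $W$, the long fields of $a$ are within $O(\ell N)$ of full entropy, and so are the short fields of $b$. In particular,

$$H(a\mid W)\ge gN-2\ell^5N . \tag{1}$$

**Lemma 3.4** *Let $c$ be a random symbol, let $p$ be either a point of $C(c)$ or a blank, and let $Y$ be any random variable. For each value of $Y$, apply part 1 of Lemma 3.1 to the conditional law of $p$. Then*

$$I(c;p\mid Y)\ge(\ell-4)\Pr[\,p\text{ is a point, }c\text{ is not exceptional, }p\text{ is not bad}\,]-1 .$$

**Proof:** Fix $Y$. Under the product of the two marginals, the event that $c$ is not exceptional and $p$ is a point of $C(c)$ that is not bad has probability at most $16/q$. Apply the data processing inequality to this event. □

### 3.2 Two entropy lemmas

The first lemma concerns $\alpha$, and uses the fact that the question prescribes almost all of $a$.

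**Lemma 3.5** *Let $W$ be light. There is a set $S\subseteq[N]$, determined by $(u,v,W)$ and called the* kernel*, such that $K=(S,\alpha_S)$ has the following properties.*

1. $H(K\mid u,W)=O(\lambda)$.
2. *Let $B_1,\dots,B_N$ be sets of at most $\ell^8$ points, determined by $(u,W,K)$. The expected number of $i\notin S$ with $\alpha_i\in B_i$ is at most $N/\ell$.*
3. $I(u;\alpha\mid W,K)\ge\ell(N-\mathbb E|S|)-O(N)$.

**Proof:** Fix $(u,W)$ and start with $S=\emptyset$. Suppose that some $i\notin S$ and some point $p$ satisfy $\Pr[\alpha_i=p]\ge\ell^{-9}$, conditioned on $(u,W)$ and on the answers so far. Take the first such pair, ask whether $\alpha_i=p$, and if so add $i$ to $S$. Stop when there is no such pair.

An answer that is positive with probability $\theta\geq\ell^{-9}$ has entropy at most $\theta\log(e\ell^9)$. At most $N$ answers are positive. Thus the transcript has entropy $O(\lambda)$ given $(u,W)$, which proves 1. The stopping rule proves 2.

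For 3, the chain rule gives

$$I(u;\alpha\mid W,K)\ge\sum_i I(a_i;\alpha_i\mid a_{<i},W,K) .$$

Apply Lemma 3.4 to each term. The pair $(W,K)$ is light, so by (1) and (F) the expected number of exceptional $a_i$ is $O(N/\ell)$. By 2, the expected number of bad $\alpha_i$ with $i\notin S$ is at most $N/\ell$. □

The second lemma concerns $\beta$. If $\beta$ is nearly uniform on the curves of $u$, then it is nearly uniform among all strings of points.

**Lemma 3.6** *For every light $W$ and every fixed $T\subseteq[N]$,*

$$2\ell|T|-H(\beta_T\mid W)\le3\big(\ell|T|-H(\beta_T\mid u,W)\big)+O(N) .$$

**Proof:** For $j\in T$ let $Y_j$ consist of $W$ and the earlier coordinates of $\beta_T$. Put $d_j=\ell-H(\beta_j\mid u,Y_j)$. Then

$$H(\beta_j\mid Y_j)\ge\ell-d_j+I(b_j;\beta_j\mid Y_j) .$$

Apply Lemma 3.4 to the last term. By (F), $\beta_j$ is bad with probability at most $2(d_j+1)/\ell$. The pair $(W,\beta)$ is light, so (F), applied to the short fields, shows that the expected number of exceptional $b_j$ is $O(N/\ell^3)$. Sum over $j\in T$. □

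### 3.3 Sets of coordinates correspond

**Lemma 3.7** *We have*

$$H(\beta\mid u)\ge\ell N-O(\lambda),\qquad H(\beta)\ge2\ell N-O(\lambda),\qquad H(v\mid\beta)=O(\lambda) .$$

**Proof:** Use Lemma 3.5 with $W=x(\beta)$. Given $(W,K)$, the vertex $v$ is determined by the values $y(\alpha_i)$ with $i\notin S$. Hence $H(v\mid W,K)\le\ell(N-\mathbb E|S|)$. Part 3 of that lemma gives $H(v\mid u,W,K)=O(N)$, and part 1 then gives $H(v\mid u,x(\beta))=O(\lambda)$.

Since $H(v\mid u)\ge\ell N-N$, the first claim follows. The second follows from Lemma 3.6, and the third from $H(v)\le 2\ell N$. □

**Lemma 3.8** *Let $Z$ be a fixed set and $S$ a random set, with $H(\alpha_S\mid S,\beta_Z)=O(\lambda)$. Then $\mathbb E|S|\le|Z|+O(\eta N)$.*

**Proof:** The vertex $v$ is determined by $S$, $x(\beta)$, $y(\beta_Z)$, $\alpha_S$ and the values $y(\alpha_i)$ with $i\notin S$. Therefore

$$2\ell N-O(\lambda)\le H(v)\le \ell N+\ell|Z|+\ell(N-\mathbb E|S|)+O(\lambda). \qquad\square$$

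For a fixed $Z\subseteq[N]$, let $S_Z$ be the kernel for $W=\beta_Z$, and let $K_Z=(S_Z,\alpha_{S_Z})$.

**Lemma 3.9** *We have $H(K_Z\mid\beta_Z)=O(\lambda)$ and $\mathbb E|S_Z|=|Z|\pm O(\eta N)$. If $Z$ and $Z'$ are disjoint, then $\mathbb E|S_Z\cap S_{Z'}|=O(\eta N)$.*

**Proof:** Let $T=[N]\setminus Z$. By Lemma 3.7,

$$H(\beta_T\mid u,\beta_Z)\ge\ell|T|-O(\lambda)\quad\text{and}\quad H(\alpha,K_Z\mid\beta)=O(\lambda) . \tag{2}$$

Hence

$$I(u;\alpha\mid\beta_Z,K_Z)\le I(u;\beta\mid\beta_Z)+O(\lambda)\le\ell|T|+O(\lambda) .$$

Part 3 of Lemma 3.5 now gives $\mathbb E|S_Z|\ge|Z|-O(\eta N)$.

By part 1 of that lemma, the first bound in (2) survives conditioning on $K_Z$. Lemma 3.6 gives $H(\beta_T\mid\beta_Z,K_Z)\ge2\ell|T|-O(\lambda)$, so $I(K_Z;\beta_T\mid\beta_Z)=O(\lambda)$. With the second bound in (2), this gives $H(K_Z\mid\beta_Z)=O(\lambda)$. The upper bound on $\mathbb E|S_Z|$ follows from Lemma 3.8.

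Finally, let $S=S_Z\cap S_{Z'}$ and $Y=(S,\alpha_S)$. Then

$$H(Y)\le H(Y\mid\beta_Z)+H(Y\mid\beta_{Z'})+I(\beta_Z;\beta_{Z'})=O(\lambda) ,$$

where the last term is bounded by Lemma 3.7. Apply Lemma 3.8 with the empty set in place of $Z$. □

The kernel is essentially a function of $u$ alone. Let $X_Z$ be the set of $i$ for which the value of $a_i$ has conditional probability at least $2^{-\ell^5}$, given $(b_Z,a_{<i})$. This set is determined by $u$.

**Lemma 3.10** $\mathbb E|S_Z\triangle X_Z|=O(\eta N)$.

**Proof:** By (1), $H(a\mid b_Z)\ge gN-2\ell^5N-g|Z|$. So (F) gives $\mathbb E|X_Z|\le|Z|+O(N/\ell)$. In view of Lemma 3.9, it is enough to bound $\mathbb E|S_Z\setminus X_Z|$.

We have $H(\beta_Z\mid b_Z)\le\ell|Z|$ and $H(\beta_Z\mid u)\ge\ell|Z|-O(\lambda)$. Therefore

$$I(a;K_Z\mid b_Z)\le I(u;\beta_Z\mid b_Z)+H(K_Z\mid\beta_Z)=O(\lambda) .$$

Let $p_i=\alpha_i$ if $i\in S_Z$, and let $p_i$ be blank otherwise. The left side above is at least $\sum_iI(a_i;p_i\mid b_Z,a_{<i})$. By Lemma 3.4, all but an expected $O(\eta N)$ of the $i\in S_Z$ have $a_i$ exceptional or $\alpha_i$ bad.

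The probability that $a_i$ is exceptional and $i\notin X_Z$ is at most $q^52^{-\ell^5}$. The bad sets are determined by $u$. So part 2 of Lemma 3.5, for the kernel $S_\emptyset$, bounds the expected number of bad $\alpha_i$ by $\mathbb E|S_\emptyset|+N/\ell=O(\eta N)$. □

### 3.4 From sets to coordinates

Color the coordinates independently and uniformly with three colors, independently of the edge. Let $Z$ and $Z'$ be the first two color classes.

We use the biased form of the Friedgut–Kalai–Naor theorem [FKN02, JOW15]. Under the product measure with bias $1/3$, a Boolean function with Fourier weight $\delta$ above the first level agrees with a function of one coordinate, except with probability $O(\delta)$.

**Lemma 3.11** *There is a random map $P:[N]\to[N]$ that takes at most $q^{2N}$ values, is independent of $v$ given $u$, and satisfies*

$$\mathbb E\,|S_Z\triangle P^{-1}(Z)|=O(\eta N) .$$

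*The set $Z$ is independent of $(u,v,P)$.*

**Proof:** For each $u$ and $i$, let $f(Z)$ be the indicator of $i\in X_Z$. Let $\mu$ be its mean and $\delta$ its Fourier weight above the first level. The events $j\in Z$ and $j\in Z'$ have correlation $-1/2$, so

$$\mathbb E f(Z)f(Z')=\sum_T\left(-\tfrac12\right)^{|T|}\hat f(T)^2\ \ge\ \tfrac32\left(\mu-\tfrac13\right)^2+\tfrac12\left(\mu-\tfrac13\right)+\tfrac38\delta .$$

Average over $u$ and $i$. By Lemmas 3.9 and 3.10, the left side averages to $O(\eta)$, and $\mu$ averages to $1/3\pm O(\eta)$. Hence $(\mu-1/3)^2+\delta$ averages to $O(\eta)$.

A Boolean function of one coordinate has mean $0$, $1/3$, $2/3$ or $1$. Thus there is a coordinate $j=\sigma_u(i)$ such that $f$ differs from the indicator of $j\in Z$ with probability $O(\delta+(\mu-1/3)^2)$. Consequently

$$\mathbb E\,|S_Z\triangle\sigma_u^{-1}(Z)|=O(\eta N) . \tag{3}$$

We next show that $\sigma_u$ is nearly determined by $v$. Draw $u'$ from the law of $u$ given $v$, independently of $u$, and let $S'_Z$ be the kernel of the edge $(u',v)$. By Lemma 3.9, the set $S_Z\cup S'_Z$ satisfies the assumption of Lemma 3.8. So $\mathbb E|S_Z\triangle S'_Z|=O(\eta N)$.

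Each $i$ with $\sigma_u(i)\ne\sigma_{u'}(i)$ lies in $\sigma_u^{-1}(Z)\triangle\sigma_{u'}^{-1}(Z)$ with probability $4/9$. By (3), the expected Hamming distance between $\sigma_u$ and $\sigma_{u'}$ is $O(\eta N)$. Fixing the best $u'$ for each $v$ gives maps $\sigma_v$ at expected distance $O(\eta N)$ from $\sigma_u$.

Finally, draw $v^*$ from the law of $v$ given $u$, independently of $v$, and put $P=\sigma_{v^*}$. The claim follows from (3). □

### 3.5 Corresponding symbols are equal

Write $\alpha[T]$ for $\alpha_{P^{-1}(T)}$. Lemmas 3.9 and 3.11 give

$$H(\alpha[Z]\mid Z,P,\beta_Z)=O(\lambda) . \tag{4}$$

Since $P$ is light and $H(\beta\mid u,P)=H(\beta\mid u)$, Lemmas 3.6 and 3.7 give

$$H(v\mid P)\ge H(\beta\mid P)\ge2\ell N-O(\lambda) . \tag{5}$$

Let $Y=(Z,P,\beta_Z,\alpha[Z])$. Write $H_Y$ for entropy conditioned on the particular value of $Y$.

**Lemma 3.12** *The image of $P$ has expected size $N-O(\eta N)$. Each of the following sums has expectation $O(\lambda)$:*

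$$\sum_{j\notin Z}H_Y(\alpha[j]\mid\beta_j),\qquad\sum_{j\notin Z}\big(\ell-H_Y(\beta_j\mid u)\big),\qquad\sum_{i:\,P(i)\notin Z}\big(\ell-H_Y(y(\alpha_i))\big) .$$

**Proof:** The function $\Phi(T)=H(\beta_T,\alpha[T]\mid P)$ is submodular, and $\mathbb E\,\Phi(Z)\le2\ell N/3+O(\lambda)$ by (4). Hence

$$\mathbb E\sum_{j\notin Z}\big(\Phi(Z\cup j)-\Phi(Z)\big)=2\,\mathbb E\sum_{j\in Z}\big(\Phi(Z)-\Phi(Z\setminus j)\big)\le2\,\mathbb E\,\Phi(Z)\le\tfrac43\ell N+O(\lambda) .$$

The left side is $\mathbb E\sum_{j\notin Z}H_Y(\beta_j,\alpha[j])$. On the other hand, by (5),

$$\mathbb E\sum_{j\notin Z}H_Y(\beta_j)\ge H(\beta\mid P)-\mathbb E\,\Phi(Z)\ge\tfrac43\ell N-O(\lambda) .$$

Subtracting bounds the first sum.

By (2), (4) and the independence of $P$ and $v$ given $u$, we have $H(\beta\mid u,Y)\ge\frac23\ell N-O(\lambda)$. This bounds the second sum.

By (4), $H(x(\beta),Y\mid Z,P)\le\frac43\ell N+O(\lambda)$. Since $v$ is determined by $(y(\alpha),x(\beta))$, inequality (5) gives

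$$H(y(\alpha)\mid x(\beta),Y)\ge\tfrac23\ell N-O(\lambda) . \tag{6}$$

Only the coordinates $i$ with $P(i)\notin Z$ contribute to this entropy, and their expected number is $2N/3$. This bounds the third sum.

Finally, given $x(\beta)$ and $Y$, the string $y(\alpha)$ is determined by $y(\beta_j)$ and $\alpha[j]$ for $j\in\operatorname{im}P\setminus Z$. By the bound on the first sum, the left side of (6) is at most $\frac23\ell\,\mathbb E|\operatorname{im}P|+O(\lambda)$. □

We can now complete the proof of Theorem 3.3. For $j\in\operatorname{im}P$, let $i(j)$ be its least preimage. Condition on a value of $Y$, fix $j\in\operatorname{im}P\setminus Z$, and put $i=i(j)$ and

$$d=H_Y(\alpha_i\mid\beta_j)+\big(\ell-H_Y(\beta_j\mid u)\big)+\big(\ell-H_Y(y(\alpha_i))\big) .$$

Let $R$ be the set of pairs of points $(p,p')$ with $\Pr[\alpha_i=p\mid\beta_j=p']\ge q^{-0.1}$. It has at most $q^{2.1}$ members. By Markov's inequality, $(\alpha_i,\beta_j)\notin R$ with probability $O(d/\ell)$.

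At most $q^{0.9}$ points $p$ have more than $q^{1.2}$ partners. By (F), $\alpha_i$ is one of them with probability $O((d+1)/\ell)$. Remove their pairs from $R$, and apply part 2 of Lemma 3.1.

Suppose that $(\alpha_i,\beta_j)\in R$, that $a_i\ne b_j$, and that neither symbol is exceptional. Then $\beta_j$ lies in a set of at most $q^{1/2}$ points determined by $u$. By (F), this has probability $O((d+1)/\ell)$.

Now sum over $j$ and average over $Y$. Since $Y$ is light, (F) applied to the long fields of $a$ and the short fields of $b$ bounds the expected number of exceptional symbols by $O(N/\ell)$. By Lemma 3.12, the expected number of $j\in\operatorname{im}P\setminus Z$ with $a_{i(j)}\ne b_j$ is $O(\eta N)$. The set $Z$ is independent of $(u,P)$, so the same bound holds over all of $\operatorname{im}P$.

Extend the map $i(j)\mapsto j$ to a permutation $\pi_P$. The expected number of mismatches of $u$ under $\pi_P$ is $O(\eta N)$. Since $P$ takes at most $q^{2N}$ values, there is one permutation $\pi$ under which $u$ has $O(\eta N)$ mismatches with probability at least $q^{-2N}/2$.

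A left vertex has at most $q^{2N}$ chosen neighbors, so its probability is at most $2^Nq^N/|\mathcal Q|$. Hence at least a $q^{-3N}2^{-N-1}\ge q^{-4N}$ fraction of the chosen left vertices have $O(\eta N)$ mismatches under $\pi$. □

## 4 A gap of $n^\epsilon$

**Theorem 4.1** *For every $r\ge2$ and $\gamma>0$ there are $\epsilon>0$ and $C$ with the following property. Given an $r$-sparse CSP with $m$ constraints, $m$ large, and table size $w$, one can construct in deterministic time $(\log w)^{Cm}$ a bipartite instance of* PDkS *on $n\le(\log w)^{Cm}$ vertices and a number $A>0$, such that:*

- *if the CSP is satisfiable, then* OPT $\ge A$;
- *if its value is at most $1-\gamma$, then* OPT $<A/n^{\epsilon}$.

**Corollary 4.2** *Under Hypothesis 2.3 there is $\epsilon>0$ such that no polynomial time algorithm approximates* PDkS *within a factor of $n^\epsilon$, even on bipartite graphs.*

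Indeed, such an algorithm would distinguish the two cases in time $(\log w)^{O(m)}$, and $w\le m$.

Throughout this section $\ell$ is a constant, large enough in terms of $r$ and $\gamma$, and $D=\ell^4$. Values and relation names are written with $\kappa=\lceil\log(rw)\rceil$ bits.

### 4.1 Blocks

Let $\Lambda=\mathrm{SL}_2(\mathbb F_p)$, and let $\Theta$ consist of the two elementary matrices with off-diagonal entry $1$ and their inverses. The Cayley graphs $(\Lambda,\Theta)$ have edge expansion bounded below by an absolute constant (see [Lub94]). Take the least prime $p$ for which $s=|\Lambda|$ exceeds both $\log\kappa$ and a large absolute constant. Then $s=O(\log\log w)$.

We need two more objects. Both can be found by exhaustive search in time $2^{O(sD)}$.

- A coloring $\chi:\Lambda\to\{0,1\}$ such that for every $t\ne1$, we have $\chi(th)\ne\chi(h)$ for at least $s/8$ elements $h$. A random coloring works, since each $t$ provides at least $s/2$ independent comparisons.
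- A code that maps $\lfloor sD/4\rfloor$ bits to strings indexed by $\Lambda$ over the alphabet $\{0,1\}^D$, with relative distance at least $1/2$. The greedy construction gives one.

### 4.2 Fingerprints

A *word* is a relation name together with a tuple of that relation. There are $w$ words. Put $\tau=\lfloor sD/(8r+8)\rfloor$, so that $\tau\ge2\log\kappa$.

A *seed* is an element of $\mathbb F_{2^\tau}$. The *fingerprint* of a $\kappa$-bit string is the value, at the seed, of the polynomial with these bits as coefficients. Two distinct strings have the same fingerprint with probability at most $2^{-\tau/2}$.

An *address* is a tuple of $r+1$ seeds. The *answer* of a word to an address consists of the fingerprint of its name under the first seed, and the fingerprints of its $r$ values under the others.

Let $\rho$ assign an independent seed to every constraint and every variable. The address of a constraint consists of its own seed and the seeds of its variables. A list of $m$ answers, one for each constraint, is *accepted* for $\rho$ if two conditions hold:

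- every constraint reports the fingerprint of its true relation name;
- all positions filled by the same variable report the same fingerprint.

**Lemma 4.3** *Suppose that the value is at most $1-\gamma$, and fix a word for every constraint. The probability over $\rho$ that some accepted list agrees with the answers of these words on all but $\gamma m/(4r^2)$ constraints is less than $q^{-4sm}$.*

**Proof:** A *defect* is either a constraint whose word has the wrong name, or a variable whose positions carry different values. Give every other variable its common value. A constraint with no defect in itself or in its variables is then satisfied. So there are at least $\gamma m/r$ defects.

Each defect has its own seed and, for a variable, we fix two positions that disagree. A constraint is involved in at most $2r$ defects. Under the event of the lemma, at least $\gamma m/(2r)$ defects must therefore produce a collision of fingerprints. This has probability at most $2^{(r+1)m}\,2^{-\tau\gamma m/(4r)}$. Since $\tau=\Omega(s\ell^4/r)$, the claim follows for large $\ell$. □

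### 4.3 The test graph of a list of words

Fix a list of words $\omega_1,\dots,\omega_m$. We define a test graph with coordinate set $[m]\times\Lambda$, so that $N=ms$. For $i=(c,h)$ and $\theta\in\Theta$, write $i\theta=(c,h\theta)$.

A question consists of four independent uniform parts: the long fields of $a$, the short fields of $b$, the seeds $\rho$, and a function $z$ from coordinates to $\{0,1\}^D$. Its class consists of all pairs $(a,b)$ with the prescribed fields whose remaining bits have the following form, padded with zeros.

1. For $i=(c,h)$, the symbol $a_i$ contains $\chi(h)$, $z(i)$, the four values $z(i\theta)$, and letter $h$ of a codeword. This codeword encodes the address of constraint $c$ under $\rho$, together with an answer. The list of these $m$ answers must be accepted for $\rho$.
2. For $j=(e,h)$, the symbol $b_j$ contains $\chi(h)$, $z'(j)$, the four values $z'(j\theta)$, and letter $h$ of a codeword. Here $z'$ is an arbitrary function. The codeword encodes an arbitrary address, the same for all $h$, together with the answer of $\omega_e$ to it.

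These contents fit in a symbol, since $\ell$ is large. The graph has $2^{O(gN)}$ vertices. The set $\mathcal Q$ of questions does not depend on the list. Put $A=q^N|\mathcal Q|$.

**Lemma 4.4** *If the list is a rearrangement of the words of a satisfying assignment, then* OPT $\ge A$.

**Proof:** Let $\omega_{e(c)}$ be the word of constraint $c$, where $e$ is a permutation. Put $\pi(c,h)=(e(c),h)$. Given a question, fill $a$ with the true answers, and copy its short fields from the prescribed ones of $b$ along $\pi$. Then define $b_{\pi(i)}=a_i$. This pair belongs to the class, so part 1 of Theorem 3.3 applies. □

**Lemma 4.5** *If the value is at most $1-\gamma$, then* OPT $<2^{-N}A$ *for every list.*

**Proof:** Suppose not, and let $\pi$ be given by part 2 of Theorem 3.3. Call a question *good* if its chosen vertex has at most $C_0\eta N$ mismatches, where $C_0$ is the constant of that theorem. At least a $q^{-4N}$ fraction of the questions are good.

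We first show that $\pi$ nearly preserves blocks. Call $(i,\theta)$ *broken* if $\pi(i\theta)\ne\pi(i)\theta$. For such a pair let $i'=\pi^{-1}(\pi(i)\theta)$, so that $i'\ne i\theta$. If neither $i$ nor $i'$ is a mismatch, then

$$z(i\theta)=z'(\pi(i)\theta)=z(i') .$$

Suppose that for some $\theta$ more than $(2C_0+1)\eta N$ pairs are broken. Then every good question satisfies at least $\eta N$ of these equalities. Any set of them forms a loopless multigraph of maximum degree two, so at least half of them are independent. A random $z$ therefore satisfies $\eta N$ of them with probability at most $2^N2^{-D\eta N/2}<q^{-4N}$, a contradiction. So only $O(\eta N)$ pairs are broken.

Write $\pi(c,h)=(e,h')$, and label $(c,h)$ by $(e,h'h^{-1})$. The two ends of an unbroken pair have the same label. Let $(e_c,t_c)$ be the most frequent label in block $c$. By expansion, all but $O(\eta N)$ coordinates $(c,h)$ satisfy $\pi(c,h)=(e_c,t_ch)$. The words $\omega_{e_c}$ depend on $\pi$ only.

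Now take a good question. In all but $O(\eta m)$ blocks $c$, we have $a_{(c,h)}=b_{(e_c,t_ch)}$ for at least $15s/16$ elements $h$. In such a block the colors force $t_c=1$. The two codewords then agree in more than half of their letters, so they are equal. Hence the answer reported for $c$ is the answer of $\omega_{e_c}$ to the address of $c$.

For large $\ell$, the number of remaining blocks is less than $\gamma m/(4r^2)$. The event of Lemma 4.3, for the words $\omega_{e_c}$, thus holds for at least a $q^{-4N}$ fraction of the choices of $\rho$. This contradicts that lemma. □

### 4.4 The reduction

Construct the test graph of every sorted list of $m$ words, and output their disjoint union. The number of sorted lists is at most $(m+1)^w\le2^{N/2}$, since $w\le\sqrt m$.

If the CSP is satisfiable, then OPT $\ge A$ by Lemma 4.4. If its value is at most $1-\gamma$, then OPT $<2^{-N/2}A$ by Lemma 4.5.

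The number of vertices and the running time are $2^{O(gN)}$, where $g$ depends only on $r$ and $\gamma$. So $2^{N/2}\ge n^{\epsilon}$ for some $\epsilon=\Omega(1/g)$. Finally $N=ms=O(m\log\log w)$. This proves Theorem 4.1. □

## 5 Extensions

### 5.1 A bound on the running time

Suppose, more strongly than Hypothesis 2.3, that its gap problem cannot be solved in time $m^{o(m)}$. The reduction has $\log n=O(m\log\log m)$. Hence PDkS cannot be approximated within $n^\epsilon$ in time

$$n^{o(\log\log n/\log\log\log n)} .$$

### 5.2 Projection constraints

If Hypothesis 2.3 holds against randomized algorithms, then Corollary 4.2 remains true when the edges between any two classes form a matching. In particular it holds for the maximization version of Label Cover, with imperfect completeness.

Start from an instance with OPT $\ge1$, and proceed as follows.

1. Pad all classes with isolated vertices to a common size $L\le n$, and number the vertices of each class by $\mathbb Z_L$.
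2. Replace each class by $M=n^4$ copies.
3. For every two copies of distinct classes, choose an independent uniform $c\in\mathbb Z_L$. Keep only the edges between them whose endpoints have numbers differing by $c$.

For a fixed transversal of the new graph, the number of induced edges is a sum of independent indicators. Its mean is at most $\mu=M^2\,\mathrm{OPT}/L$, with equality for the copies of an optimal transversal. We have $\mu\ge n^7$, and there are at most $2^{n^6}$ transversals. By Chernoff's bound, the new optimum lies between $\mu/2$ and $6\mu$ with high probability. The new graph has at most $n^6$ vertices, so the gap remains polynomial.

## Appendix

We present the proof of Lemma 3.1.

**Proof:** Choose the curves independently, each as the graph of a uniformly random function from $[q]$ to $[q]$. We first establish two properties that hold with high probability.

*Sets.* Say that a symbol $a$ *overloads* a set $T$ of points if

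$$|T\cap C(a)|>\max(6|T|/q,\ 2g) .$$

By Chernoff's bound this has probability at most $2^{-2g}$. The probability that some set is overloaded by $q^2$ symbols is at most $2^{q^2}(2^g2^{-2g})^{q^2}=o(1)$. We may assume that no set is.

*Relations.* Let $t=\lceil q^{0.2}\rceil$, and let $R$ be a set of at most $q^{2.1}$ pairs of points. Say that a pair of distinct symbols $(a,b)$ *overloads* $R$ if $R\cap(C(a)\times C(b))$ contains a matching with $t$ edges. A fixed matching is contained in $C(a)\times C(b)$ with probability at most $q^{-2t}$. So overloading has probability at most

$$\frac{q^{2.1t}}{t!}\,q^{-2t}\le\left(\frac{e\,q^{0.1}}{t}\right)^t\le2^{-3g} .$$

The probability that some $R$ is overloaded by $q^4$ pairwise disjoint pairs of symbols is at most $2^{q^4}(2^{2g}2^{-3g})^{q^4}=o(1)$. We may assume that no $R$ is.

*Part 1.* For $0\le l<2\ell$, let $T_l$ be the set of points whose measure lies in $(2^{-l-1},2^{-l}]$. Call a symbol exceptional if it overloads some $T_l$. There are at most $2\ell q^2\le q^5$ such symbols.

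For any other symbol $a$, declare the points of $T_l\cap C(a)$ bad whenever there are at most $2g$ of them. This gives at most $4\ell g\le\ell^8$ bad points. Every other level contributes at most $6|T_l|2^{-l}/q\le12\,Q(T_l)/q$ to the measure of $C(a)$. The points outside all levels contribute at most $1/q$.

*Part 2.* Take a maximal family of disjoint pairs of symbols that overload $R$, and call its symbols exceptional. Also call a symbol exceptional if it overloads the set of partners of some point $\alpha$. This gives at most $3q^4\le q^5$ symbols.

Let $a\ne b$ be two other symbols. A maximal matching in $R\cap(C(a)\times C(b))$ has fewer than $t$ edges. Every $\beta\in C(b)$ with a partner in $C(a)$ is either matched or a partner of a matched $\alpha$. The number of such $\beta$ is at most

$$t+t\max(6q^{0.2},2g)\le q^{1/2}. \qquad\square$$
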